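# Bellman-Ford Finishes in $O(\sqrt n)$ Expected Passes on Nonnegative Endpoint-Independent Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

In an endpoint-independent network every vertex has an arbitrary list of outgoing costs, and only the endpoints of the edges are random. We ask how many passes the plain Bellman-Ford algorithm needs on such a network with $n$ vertices.

For nonnegative costs we prove that the expected number is $O(\sqrt n)$, whatever the lists are. This is tight: on one such distribution, every fixed sequence of edge relaxations that succeeds with probability $1/2$ has length $\Omega(n^{5/2})$. For real costs we prove that, with high probability, either there is a negative cycle or $O(n^{2/3}\log^3 n)$ passes suffice.

## 1 Introduction

The Bellman-Ford algorithm [B58] solves the single-source shortest path problem by relaxing all edges, pass after pass. If every vertex can be reached by a shortest path of at most $H$ edges, then $H$ passes suffice. In the worst case $H=n-1$, and the running time on a complete network is $\Theta(n^3)$.

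Kolliopoulos and Stein [KS95] approached this bound from two sides. They gave an adaptive variant of Bellman-Ford with $O(n^2\log n)$ expected time on *endpoint-independent* networks. They also showed that *oblivious* algorithms, which fix their relaxations before seeing the costs, need $\Omega(n^3)$ relaxations on dense networks in the worst case. Their speedup thus changes both the algorithm and the input. What does an oblivious algorithm need on their random inputs? Is Bellman-Ford itself already subcubic there?

We show that it is. Our results for endpoint-independent networks are as follows.

* With nonnegative costs, $\mathbf E[H]=O(\sqrt n)$ for every fixed source. Bellman-Ford, stopped at the first pass that changes nothing, therefore takes $O(n^{5/2})$ expected time.
* For one distribution with costs 0 and 1, oblivious algorithms need $\Omega(n^{5/2})$ relaxations to succeed with probability $1/2$. So for nonnegative costs the oblivious complexity of the model is $\Theta(n^{5/2})$.
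* With real costs, with high probability either there is a negative cycle or $H=O(n^{2/3}\log^3n)$. We do not know whether this exponent is tight.

The difficulty is that the cost lists are arbitrary. They may differ from vertex to vertex and span any number of scales. We therefore never estimate a distance. Instead we use switchings, that is, we exchange a few endpoints and count the ways to undo the exchange.

**Previous and Related Work.** The model is due to Bloniarz [B83], following Spira [S73]. Work on it has concentrated on adaptive algorithms that scan sorted edge lists [MT87, MP97]. To our knowledge, no sublinear bound on $H$ was known for the whole model. Adaptive algorithms now run in almost linear time even in the worst case [HLLZ26], so our bounds are not speed records. They concern the shape of shortest paths and the power of oblivious relaxation.

Much more is known for particular i.i.d. costs on the complete graph. With exponential costs the longest shortest path has $\Theta(\log n)$ edges [ABL10]. With $s$-th powers of exponentials, where $s\to\infty$ and $s=o(n^{1/3})$, a typical one has about $s\log(n/s^3)$ edges [EGHN15]. Closest in spirit to our first result is the $O(\sqrt n)$ height bound for random trees with given degrees [AD24]. Switchings are a standard tool for random graphs, see e.g. [MW90].

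The worst-case oblivious lower bound was extended to randomized algorithms by Eppstein [E23] and sharpened by Hu and Kozma [HK24]. Our lower bound combines the subsequence count of [KS95] with Eppstein's idea of tracking every second edge of a zero-cost path.

Section 2 sets up the switchings and proves the two upper bounds. Section 3 gives the lower bound, and Section 4 lists open questions.

## 2 The Upper Bounds

As in [KS95], a network $G$ is an $n\times n$ matrix of real costs, diagonal included. A distribution is *endpoint-independent* if exchanging two entries of any one row leaves it unchanged. When $G$ has no negative cycle, $\delta(x,y)$ is the distance from $x$ to $y$, $h(x,y)$ is the least number of edges on a shortest path, and $H(s)=\max_t h(s,t)$.

We assume that $n$ is large. Logarithms are to base 2, and $C,\gamma$ are positive absolute constants that may change from line to line.

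### 2.1 Skeleton of the argument

Condition on the multiset of costs in each row. Row $u$ then consists of $n$ *slots* $e$ with fixed costs $c(e)$ and tail $u$. The *heads* of these slots form a uniformly random permutation of the vertices, independently for different rows. All networks are equally likely, so we may compare probabilities by counting.

Add $\varepsilon+\eta_e$ to each $c(e)$, where $\varepsilon>0$ is tiny, $0<\eta_e<\varepsilon/n$, and the new costs are linearly independent over the rationals. This neither creates nor destroys negative cycles. In their absence, the cheapest path from $x$ to $y$ is now unique and has $h(x,y)$ edges. We call it the *geodesic*. The geodesics from $x$ form the *tree* of $x$.

Order each row by cost. For a slot $e$ of row $u$ put $\operatorname{key}_x(e)=\delta(x,u)+c(e)$. Distinct slots have distinct keys, and $\operatorname{key}_x(e)=\delta(x,v)$ only if $e$ ends the geodesic from $x$ to $v$.

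Let $G[e\to v]$ be the network obtained by exchanging the heads of $e$ and of the slot in the same row whose head is $v$. We call $v$ *free* for $e$ if it is not the head of an earlier slot in that row. In that case only the edge $(u,v)$ can become cheaper.

**Lemma 2.1** *Let $G$ have no negative cycle, let $v$ be free for $e$, and let $G'=G[e\to v]$. For a vertex $x$ put $\Delta=\max\{0,\delta(x,v)-\operatorname{key}_x(e)\}$.*

*(a) Every simple path from $x$ to $w$ in $G'$ costs at least $\delta(x,w)-\Delta$.*

*(b) If $\Delta=0$, then $G'$ has no negative cycle, and its distances $\delta'$ satisfy $\delta(x,w')\le\delta(x,w)+\delta'(w,w')$ for all $w,w'$. Geodesics from $x$ that avoid $e$ remain geodesics.*

**Proof.** The inequality $\delta(x,w')\le\delta(x,w)+\operatorname{cost}(w,w')$ holds on every edge of $G'$ except possibly $e$, where it fails by at most $\Delta$. Sum it along paths and cycles. If $\Delta=0$, a slot after $e$ with head $v$ has key above $\delta(x,v)$ and is not in the tree of $x$. So geodesics from $x$ that avoid $e$ are untouched. ■

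Fix a target $t$ and an integer $R\le n$. For a source $s$ write $d=\delta(s,\cdot)$ and $\operatorname{key}=\operatorname{key}_s$. The *rank* of $v$ is the number of vertices $w$ with $d(w)\le d(v)$. Call $(G,s)$ *$m$-long* if $G$ has no negative cycle, $h(s,t)>m$, and $t$ has rank at most $R$. Let $p_m$ be the probability of this event, and let $p_m^*$ be its maximum over $s$.

Write the geodesic from $s$ to $t$ as $P=(y_L,\dots,y_0)$, numbered from $t=y_0$. When discussing a *position* $m<L$ we use the following notation.

* $y=y_m$ and $u=y_{m+1}$, and $e$ is the slot from $u$ to $y$.
* $Q$ is the part of $P$ from $y$ to $t$.
* For a parameter $\ell$, the set $Y^+$ consists of the $\ell$ vertices of $Q$ whose $d$-values are nearest above $d(y)$, if that many exist. The set $Y^-$ is defined likewise, with values below $d(y)$.
* $\sigma=\max_{v\in Y^+}d(v)-d(y)$.

Note that $Q$ and its costs determine $Y^+$, $Y^-$ and $\sigma$. The cheapest cycle through $e$ costs $\operatorname{key}_y(e)$. If $Y^+$ exists, we call the position *open* when $\operatorname{key}_y(e)>\sigma$ and *closed* when $\operatorname{key}_y(e)<\sigma$. At an open position we can cut a piece out of the path.

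**Lemma 2.2** *For all $s$ and $M$,*
$$\sum_{m>M}\Pr[(G,s)\text{ is $m$-long and $m$ is open}]\le \frac n\ell\,p_M^*.$$

**Proof.** Each $v\in Y^+$ is free for $e$, since otherwise $d(v)<d(y)$. Let $G'=G[e\to v]$.

Apply Lemma 2.1 with $x=y$. Here $\Delta=0$, so $G'$ has no negative cycle, $Q$ is still a geodesic, and no distance from $y$ decreases. Since $\delta(y,w)\le\delta(y,t)$ implies $d(w)\le d(t)$, the pair $(G',y)$ is $M$-long.

Now apply the lemma with $x=s$ and $\Delta=d(v)-d(y)$. It shows that the geodesic from $s$ to $t$ in $G'$ follows $P$ to $u$, takes $e$ to $v$, and then follows $Q$. Thus $e$ is its first slot with head on $Q$. Hence $(G',y)$ determines $m$, $e$, $v$ and $G=G'[e\to y]$.

So each pair $(G,m)$ gives $\ell$ pairs $(G',y)$, and no pair is given twice. ■

It remains to handle the positions that are not open.

### 2.2 Nonnegative costs

All perturbed costs are now positive. Expose the slots in order of increasing key, as in Spira's algorithm. Each exposed head is uniform among the vertices not yet seen in its row. Hence the $n$ vertices first appear as heads in uniformly random order. Apart from $s$, this is the order of their ranks, so $p_m\le R/n$.

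A *return slot* is a slot that is not on $P$ but has its head on $P$. For any slot $g$, let $F(g)$ be the set of vertices $v$ of $P$ that are free for $g$ and have $d(v)<\operatorname{key}(g)$. If $g$ is a return slot, then $F(g)$ contains its head, and we give $g$ the *weight* $1/|F(g)|$.

Call a number *$J$-late* if at least $J$ vertices have smaller $d$-value. We define two quantities.

* $p_m(J)$ is the probability that $(G,s)$ is $m$-long and $d(y_m)$ is $J$-late. It is nonincreasing in $m$.
* $a_m(J)$ is the expected total weight of the return slots whose keys are $J$-late and below $d(y_m)$. The total is taken to be 0 unless $(G,s)$ is $m$-long.

The next lemma is the main step. Roughly, once this weight is well above $1/k$, it must double every $k$ edges along the path.

**Lemma 2.3** *For $1\le k\le m$,*
$$2a_m(J)\le a_{m-k}(J)+p_m(J)/k.\tag{1}$$
*Consequently, for $m\ge n^{1/3}$,*
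$$a_m(J)\le 24\,p_{\lfloor m/2\rfloor}(J)/m+n^{-5}.\tag{2}$$

**Proof.** Consider a pair $(G,g)$ counted by $a_m(J)$, and let $x$ be the head of $g$. The vertex $y$ is free for $g$ because $\operatorname{key}(g)<d(y)$. Put $G_1=G[g\to y]$, and mark its quantities with the subscript 1.

Apply Lemma 2.1(a) at $s$, with $\Delta=d(y)-\operatorname{key}(g)$. The new geodesic follows the old tree to the tail of $g$, takes $g$, and follows $Q$. Moreover $d_1\ge d-\Delta$, with equality at $t$, so the rank of $t$ does not grow. The old geodesics of cost below $\operatorname{key}(g)$ are untouched. Thus $(G_1,s)$ is $m$-long, and $d_1(y)=\operatorname{key}(g)$ is $J$-late.

In $G_1$ the slot $e$ is a return slot with $\operatorname{key}_1(e)>d_1(y)$. Indeed, if $g$ and $e$ lie in different rows, then $e$ still has head $y$. If they lie in the same row, then $e$ comes after $g$ and has head $x$, and the geodesic has the same vertices as before.

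For $v\in F_1(e)$ put $G_2=G_1[e\to v]$, and say that $(G,g)$ *yields* $(G_2,e)$. By Lemma 2.1(b), $s$ has the same tree in $G_2$ as in $G_1$. So $e$ remains a return slot, with the same key and weight. We also have:

$(*)$ Apart from $(u,v)$ and edges into $y$, no edge is cheaper in $G_2$ than in $G$. The part of $P$ from $s$ to $u$ is untouched.

We claim that the pairs yielding a given $(G_2,e)$ have total weight at most 1. The geodesic of $G_2$ determines $y$, $Q$, $g$ and $\operatorname{key}(g)$. The same vertices are free for $g$ in $G$ and in $G_2$. By $(*)$, the part of $P$ from $s$ to $u$ is the cheapest path from $s$ to $u$ in $G_2$ that avoids $y$. So $P$, its costs and $F(g)$ are all determined. Finally $G=G_2[g\to x][e\to y]$, whether or not the two rows coincide, and $x\in F(g)$. This proves the claim.

We now divide the pairs $(G,g)$ into two classes.

*Case 1: $\operatorname{key}_1(e)<d_1(y_{m-k})$.* Split the weight of $g$ equally among all $v\in F_1(e)$. By the claim, each $(G_2,e)$ receives at most the weight of $e$ in $G_2$. There the key of $e$ is $J$-late and lies between the distances of $y_m$ and $y_{m-k}$. So this class contributes at most $a_{m-k}(J)-a_m(J)$.

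*Case 2: $\operatorname{key}_1(e)>d_1(y_{m-k})$.* The vertices $y_{m-1},\dots,y_{m-k}$ are free for $e$ in $G$, and hence in $G_1$. So they lie in $F_1(e)$. Split the weight equally among these $k$ choices of $v$. By $(*)$, the cheapest path from $s$ to $t$ in $G_2$ that avoids $y$ follows $P$ to $u$ and enters $Q$ by $e$. Thus $G_2$ determines $e$, and receives weight at most $1/k$. This class contributes at most $p_m(J)/k$.

Adding the two bounds gives (1). For (2), apply (1) successively with $k_i=\lceil (m/8)(2/3)^i\rceil$, for $i=1,\dots,I=\lceil7\log n\rceil$. These steps sum to at most $m/2$, and the total weight never exceeds $n^2$. Hence
$$a_m(J)\le p_{\lfloor m/2\rfloor}(J)\sum_i 2^{-i}/k_i+2^{-I}n^2,$$
which gives (2). ■

**Lemma 2.4** *For all $m$, we have $p_m^*\le C(R/n)\exp(-\gamma m/\sqrt n)$.*

**Proof.** Take $\ell=\lceil5\sqrt n\rceil$ and $k=50\ell$. Write $a_j=a_j(0)$ and $\Phi_j=\max_s(p_j+ka_j)$. Here $Y^+$ consists of the next $\ell$ vertices after $y$.

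Suppose that $(G,s)$ is $(j+2\ell)$-long, and consider the positions $L-\ell,\dots,L-1$. By Lemma 2.2, the case in which all of them are open has probability at most $n\Phi_j/\ell^2\le\Phi_j/25$.

Otherwise one of them, say $m$, is closed. On the geodesic from $y$ to $u$, take the first slot $g$ with head in $\{y_L,\dots,y_{m+1}\}$. Its tail is outside this set, so it is a return slot. Its key is below $d(y)+\sigma=d(y_{m-\ell})<d(y_j)$, and so $|F(g)|\le2\ell$. This case therefore has probability at most $2\ell a_j\le\Phi_j/25$.

Thus $p_{j+k}\le2\Phi_j/25$. By (1), $ka_{j+k}\le\Phi_j/2+\Phi_j/25$. It follows that $\Phi_{j+k}\le\frac23\Phi_j$. Finally, (2) gives $\Phi_k\le26R/n$. ■

A union bound over $t$ would now lose a factor $\log n$. We avoid this loss by treating each range of ranks separately.

**Theorem 2.1** *For every endpoint-independent distribution with nonnegative costs and every source $s$, we have $\mathbf E[H(s)]=O(\sqrt n)$. Bellman-Ford, stopped at the first pass that changes no label, takes $O(n^{5/2})$ expected time.*

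**Proof.** Let $H_R$ be the largest $h(s,t)$ over vertices $t$ of rank at most $R$. If $H_R\ge2m$, then at least $m$ such vertices have $h(s,t)>m$. By Lemma 2.4,
$$\Pr[H_R\ge2m]\le C(R/m)\exp(-\gamma m/\sqrt n).\tag{3}$$

For $\sqrt n\le J\le n/2$, let $\mathcal E_J$ be the event that $H_{2J}\le J/2$ and that $s$ is not among the first $2J$ vertices to appear as heads. By (3), it fails with probability at most
$$\beta_J=C\exp(-\gamma J/\sqrt n)+2J/n.$$

Let $Z_m(J)\le R$ be the number of targets $t$ for which $(G,s)$ is $m$-long and $y_m$ has rank above $J$. Then $\mathbf E[Z_m(J)]=\sum_tp_m(J)$. We claim that for $m\ge n^{1/3}$,
$$\mathbf E[Z_m(2J)\mathbf 1_{\mathcal E_J}]\le\frac{2n}J\sum_ta_m(J)\le\frac{48n}{Jm}\,\mathbf E[Z_{\lfloor m/2\rfloor}(J)]+n^{-3}.\tag{4}$$

The second inequality follows from (2). For the first, suppose that $\mathcal E_J$ holds and that $t$ is counted by $Z_m(2J)$. At least $J/2$ vertices with rank in $(J,2J]$ lie off $P$. Let $g$ be the tree slot entering one of them. Its key is $J$-late and below $d(y_m)$, and $s\in F(g)$ because $\mathcal E_J$ holds.

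For $v\in F(g)$, Lemma 2.1(b) shows that $G[g\to v]$ keeps $P$, keeps all distances below $\operatorname{key}(g)$, and lowers no distance from $s$. So $g$ is counted by $a_m(J)$ in each of these networks, and its weights there sum to 1. A given network and slot arise in this way from at most $n$ networks $G$. This proves (4).

Apply (4) twice, for $3n^{1/3}\le m\le n$ and $J\le n/4$. With $z=n/(Jm)$ we obtain
$$\mathbf E[Z_m(4J)\mathbf 1_{\mathcal E_{2J}}]\le CRz(z+\beta_J).$$

Let $D$ be the largest number of vertices with rank in $(4J,R]$ on one geodesic from $s$. If $D\ge2m$, then $Z_m(4J)\ge m$. Hence
$$\Pr[D\ge2m\text{ and }\mathcal E_{2J}]\le \min\left\{1,\ \frac{CRn^2}{J^2m^3}+\frac{CRn\beta_J}{Jm^2}\right\}.$$
By (3), $D\le C\sqrt n\log n$ except with probability $1/n$. Summing over $m$, and adding the contribution from outside $\mathcal E_{2J}$, gives
$$\mathbf E[D]\le C\left(n^{1/3}+\Big(\frac{Rn^2}{J^2}\Big)^{1/3}+\Big(\frac{Rn\beta_J}J\Big)^{1/2}+\beta_{2J}\min\{R,\sqrt n\log n\}\right).$$

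Let $J$ run over the numbers $2^i\lceil\sqrt n\rceil\le n/\log n$. Take $R=8J$, except that $R=n$ for the last $J$. The ranges $(4J,R]$ cover all ranks above $4\lceil\sqrt n\rceil$. Each of the four terms sums to $O(\sqrt n)$, and the theorem follows. ■

Adding $\pi(u)-\pi(v)$ to the cost of every edge $(u,v)$ changes no shortest path. So the theorem also holds after an arbitrary reweighting by vertex potentials $\pi$.

### 2.3 Real costs

With negative costs, the switching in Lemma 2.3 may create a negative cycle. We replace it by switchings at places where few keys lie near $d(y)$. Take $R=n$, $\ell=\lceil n^{1/3}\rceil$ and $\lambda=\lceil\log n\rceil$. We first show that there are few relevant keys altogether.

**Lemma 2.5** *For every constant $b$ there is an integer $K=O(\log n)$, with $K\ge\lambda$, such that for each $s$ the following holds with probability at least $1-n^{-b}$. Either $G$ has a negative cycle, or for every $v$ at most $K\cdot\operatorname{rank}(v)$ slots have key at most $d(v)$.*

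**Proof.** For a fixed set $S$ of $r\le n/2$ vertices, let $N_u$ be the length of the initial run of row $u$ with heads in $S$. Then $\Pr[N_u\ge j]\le(r/n)^j$, so $\mathbf E[(3/2)^{N_u}]\le1+2r/n$. The probability that some such $S$ has $\sum_uN_u>K|S|$ is therefore at most $\sum_r n^r\exp(2r)(2/3)^{Kr}$. A slot with key at most $d(v)$ lies in such a run for $S=\{w:d(w)\le d(v)\}$. This handles ranks up to $n/2$.

For larger ranks, fix $v$ and expose slots one at a time. A *probe* is a walk of exposed slots, possibly empty, followed by the first unexposed slot of a row. Each step is as follows.

1. Stop if the exposed slots contain a negative cycle, or if all slots are exposed.
2. If some probe has negative cost, select it, and call its first vertex the *goal*.
3. Otherwise select the cheapest probe from $s$, of cost $\kappa$, and let the goal be $v$. Stop if an exposed walk from $s$ to $v$ costs at most $\kappa$.
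4. Expose the last slot of the selected probe. Stop if its head is the goal.

In item 4 the goal is not the head of an earlier slot in the row, or we would have stopped. So each step is the last with probability at least $1/n$.

Suppose that $G$ has no negative cycle and that the process stops with some slot unexposed. Then the last step used item 3, and $d(v)\le\kappa$. Consider a walk from $s$ that ends with a slot unexposed at the start of that step, and cut it after each such slot. The first piece costs at least $\kappa$, and the others cost at least 0. So every slot with key below $d(v)$ has been exposed.

Hence the probability that $G$ has no negative cycle and more than $j$ keys lie below $d(v)$ is at most $(1-1/n)^j$. Take $j=\lfloor Kn/2\rfloor-1$ and sum over $v$. ■

A vertex has *scale* $r$, a power of two, if its rank lies in $(r,2r]$. There are $\lambda$ scales. Let $y=y_m$ have scale $r$. Position $m$ is *narrow upward* if

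* $e$ is among the first $r/2$ slots of its row, and
* $Y^+$ exists, and the closed interval spanned by the $d$-values of $Y^+\cup\{y\}$ contains at most $r/(8\ell)$ keys.

*Narrow downward* is defined in the same way with $Y^-$. A position is *narrow* if either holds.

**Lemma 2.6** *For all $s$ and $M$,*
$$\sum_{m>M}\Pr[(G,s)\text{ is $m$-long and $m$ is narrow}]\le\frac{4\lambda n}\ell\,p_M^*.$$

**Proof.** Open positions contribute at most $np_M^*/\ell$, by Lemma 2.2. For the others we fix the scale $r$ and form $G'=G[e\to v]$, where $v$ is free for $e$ and $d(v)<d(y)$. By Lemma 2.1(b) at $s$, the network $G'$ has no negative cycle and $\delta'(y,t)\ge d(t)-d(y)$. So $Q$ remains a geodesic, and $(G',y)$ is $M$-long.

The pair $(G',y)$ determines $m$, $Q$, $Y^\pm$ and $\sigma$. To recover $G=G'[e\to y]$ we need only $e$. In each case below, call its possible values *candidates*. A candidate has the same keys in $G'$ as in its own network $G$, because distances to $u$ do not depend on row $u$. Primes denote quantities in $G'$.

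*Case 1: $m$ is closed and narrow upward.* There are at least $r/2$ choices of $v$. Let $e_1$ be the candidate with least $\operatorname{key}'$, and let $G_1$ be its network. Let $e_2$ be any candidate. By Lemma 2.1(b),
$$\operatorname{key}_1(e_2)\le d_1(y)+\operatorname{key}'_y(e_2)<d_1(y)+\sigma.$$

For a lower bound, consider the geodesic of $G_1$ from $s$ to the tail of $e_2$. Its edges other than $e_1$ cost at least as much as in $G'$. If it avoids $e_1$, then $\operatorname{key}_1(e_2)\ge\operatorname{key}'(e_2)\ge d_1(y)$. If it uses $e_1$, then $\operatorname{key}_1(e_2)\ge d_1(y)+\operatorname{key}'_y(e_2)$. The last term is positive, being the cost of a cycle in the network of $e_2$.

So in $G_1$ all candidates have keys in $[d_1(y),d_1(y)+\sigma]$, and there are at most $r/(8\ell)$ of them. This case contributes at most $np_M^*/(4\ell)$ for each scale.

*Case 2: $m$ is narrow downward.* An *obstacle* is a slot off $P$ that is among the first $r/2$ of its row, has its head in $Y^-$, and has key below $d(y)$. We first show that, for fixed $m$ and $r$, at most half of the networks in this case have an obstacle.

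The key of an obstacle $g$ lies in the narrow interval. At least $r$ vertices have distance below $d(y)$. At most $r/8+1$ of them have distance in the interval, and at most $r/2-1$ are not free for $g$. So at least $r/4$ free vertices $w$ have $d(w)<\operatorname{key}(g)$. Each $G[g\to w]$ has the same tree from $s$, and so belongs to this case. A given network arises in this way at most $(r/(8\ell))\cdot\ell=r/8$ times, once for each choice of $g$ and of its old head. This proves the bound of one half.

Now restrict to networks with no obstacle. All $\ell$ vertices of $Y^-$ are then free for $e$, and we use them as the choices of $v$. Suppose that $e_1,e_2$ are candidates with $\operatorname{key}'(e_2)<\operatorname{key}'(e_1)$. In the network $G_1$ of $e_1$, the slot $e_2$ has its head in $Y^-$ and its tail off $Q$. By Lemma 2.1(b), $\operatorname{key}_1(e_2)\le\operatorname{key}'(e_2)<d_1(y)$. So $e_2$ is an obstacle in $G_1$, a contradiction. The candidate is therefore unique, and this case contributes at most $2np_M^*/\ell$ for each scale.

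The total is at most $(1+\lambda/4+2\lambda)\,np_M^*/\ell$. ■

**Theorem 2.2** *Fix a constant $b$ and any endpoint-independent distribution with real costs. With probability at least $1-n^{-b}$, either $G$ has a negative cycle or $h(s,t)=O(n^{2/3}\log^3n)$ for all $s,t$.*

**Proof.** Take $K$ from Lemma 2.5 for the constant $b+3$. Put $W=128K\ell^2$ and $B=\lambda W+1$. Suppose that $(G,s)$ is $(M+B)$-long and satisfies the conclusion of that lemma.

Some $W$ of the vertices $y_{L-1},\dots,y_{L-B}$ have a common scale $r$. At most $2Kr$ keys lie at or below their largest distance. Sort them by distance and split them into $32K\ell$ consecutive groups of size $4\ell$. At least half of the groups span an interval with at most $r/(8\ell)$ keys.

In such a group, each of the $2\ell$ members that come first on $P$ is followed by at least $2\ell$ other members. Either $\ell$ of these have larger distance or $\ell$ have smaller distance. So at least $32K\ell^2$ positions satisfy the second condition for being narrow. A position among them that fails the first condition accounts for more than $r/2$ of the $2Kr$ keys, all in its own row. There are at most $4K$ such positions.

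Thus at least $28K\ell^2$ positions $m>M$ are narrow. By Lemma 2.6,
$$p_{M+B}^*\le\frac{4\lambda n}{28K\ell^3}\,p_M^*+n^{-b-3}\le\frac17\,p_M^*+n^{-b-3}.$$
After $O(\log n)$ iterations the bound is at most $2n^{-b-3}$. Since $B=O(n^{2/3}\log^2n)$, a union bound over $s$ and $t$ completes the proof. ■

So we may run Bellman-Ford for $O(n^{2/3}\log^3n)$ passes, and report a negative cycle if one more pass changes a label. This takes $O(n^{8/3}\log^3n)$ time and is correct with high probability.

## 3 A Lower Bound

An oblivious algorithm starts with label 0 at $s$ and $\infty$ elsewhere, and relaxes a sequence of edges $(u,v)$ chosen before the costs are seen. We allow the sequence to depend on the input distribution. By Theorem 2.1 and Markov's inequality, $O(n^{5/2})$ relaxations succeed with probability $1/2$ when the costs are nonnegative. We now show that this is best possible.

**Theorem 3.1** *Let $n\ge16$ and $q=\lfloor\sqrt n/4\rfloor$. Give each row, independently, one cost 0 in a uniformly random place and cost 1 elsewhere. Then $H(s)\ge2q$ with probability at least $13/16$. Every relaxation sequence that computes all distances with probability at least $1/2$ has length more than $qn^2/12$.*

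**Proof.** Let $v_0=s$, and let $v_{i+1}$ be the head of the zero-cost edge out of $v_i$. The vertices $v_0,\dots,v_{2q}$ fail to be distinct with probability at most $q(2q+1)/n\le3/16$.

If they are distinct, every zero-cost walk from $s$ to $v_{2q}$ begins with this path, so $h(s,v_{2q})=2q$. A successful sequence must then contain
$$(v_1,v_2),\ (v_3,v_4),\ \dots,\ (v_{2q-1},v_{2q})$$
as a subsequence. These $q$ edges determine the path, and each path has probability $n^{-2q}$. A sequence of length $T\le qn^2/12$ therefore succeeds with probability at most
$$\frac3{16}+\binom Tq n^{-2q}\le\frac3{16}+\Big(\frac{3T}{qn^2}\Big)^q\le\frac7{16}.\qquad■$$

By averaging, the same bound holds for randomly chosen sequences.

## 4 Conclusion and Open Problems

With nonnegative costs, random endpoints alone reduce the oblivious complexity of shortest paths from $\Theta(n^3)$ to $\Theta(n^{5/2})$, and Bellman-Ford remains optimal up to a constant factor.

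For real costs we have only placed the exponent of the number of passes between $1/2$ and $2/3$. We conjecture that it is $1/2$. No sublinear bound survives conditioning on the absence of negative cycles. For example, let row $i$ have $i-1$ costs equal to $-1$ and the rest equal to $n$. That conditioning then forces a shortest path of $n-1$ edges. It would be interesting to know how long shortest paths can be under the same conditioning when the out-degrees are bounded.
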